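# Maximum Likelihood at the Boundary of the Copositive Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian graphical model, the likelihood keeps the estimated precision matrix away from the boundary of the positive definite cone. We ask whether this remains true for the pairwise interaction power models of Yu, Drton and Shojaie (2019), where strict copositivity replaces positive definiteness. We first give necessary and sufficient conditions for normalizability in the truncated Gaussian, exponential and gamma models. The boundary of the copositive cone carries power-law distributions, whose tail index we compute. We deduce that, in a centered truncated Gaussian graphical model, the maximum likelihood estimator always stays off this boundary if and only if the graph has no four-leaf star as a minor. The failure can be typical under a correctly specified model. When a star with $d$ leaves is fitted to $n$ observations of independent half-normal variables, solvability of the likelihood equations has a sharp threshold at $d/n=2(\pi^2-2\pi-2)/(4\pi-\pi^2)\approx1.1765$. Without truncation, two observations suffice for every $d$.

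## 1. Introduction

Maximum likelihood estimation for Gaussian graphical models goes back to Dempster (1972). The normalizing constant is finite exactly when the precision matrix is positive definite, and it diverges at the boundary of that cone. A maximizer of the likelihood is therefore an interior point, and it reproduces the sample second moments on the diagonal and on the edges. The sample size needed for a maximizer to exist has been studied extensively (Buhl, 1993; Uhler, 2012; Gross and Sullivant, 2018). For a tree it is two.

For data in the orthant $\mathbb R_+^m$, Yu et al. (2019) consider *pairwise interaction power models*, with densities proportional to

$$\exp\Big\{-\frac1{2a}(x^a)^\top Kx^a+\eta^\top\frac{x^b-\mathbf 1}{b}\Big\},\qquad a>0,\ b\ge0, \tag{1}$$

where the last fraction means $\log x$ if $b=0$. Special cases are the truncated Gaussian model ($a=b=1$), the exponential model of Inouye et al. (2016) ($a=b=1/2$), and a gamma model ($a=1/2$, $b=0$). The model is *centered* if $\eta=0$ is known. Yu et al. show that (1) is integrable when $K$ is strictly copositive, under mild restrictions on $b$ and $\eta$; see Yu et al. (2022) for sufficient conditions on other domains. They then estimate $K$ by generalized score matching, which avoids computing the normalizing constant.

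In this paper, we ask whether strict copositivity plays the role that positive definiteness has for Gaussians. *If the normalizing constant were available, would it keep the estimate inside the cone?* For most graphs it would not. We determine the normalizable parameters exactly when $b\in\{0,a\}$ (Theorem 2). For every $a$, we characterize the graphs on which the centered likelihood can have its maximum on the boundary (Theorem 4). For stars, we find the degree at which this happens with probability tending to one (Theorem 6).

In the language of Barndorff-Nielsen (1978), the question is whether an exponential family is *steep*. Del Castillo (1994) showed that the univariate truncated normal family with unknown mean parameter is not. The centered univariate family is steep, so the failure studied here is caused by the interactions. Related failures occur in maximum entropy moment problems (Junk, 1998; Hauck et al., 2008) and in localization on the simplex (Chatterjee, 2017). Theorem 6 is similar in form to the phase transition of Candès and Sur (2020) for logistic regression, although our estimator remains finite. Guarantees for truncated Gaussian likelihoods such as those of Bhattacharyya et al. (2021) assume that the truncation set has probability bounded below. In Theorem 6 that probability is $2^{-m}$. We know of no earlier exact criterion for (1), nor of results relating steepness of these models to the graph.

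Section 2 treats normalizability and Section 3 the likelihood equations. The phase transition is in Section 4. Proofs and auxiliary lemmas are in Appendices A and B.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm or the size of a set, and $y_\pm=\max(\pm y,0)$, entrywise for vectors. All square matrices are symmetric. A matrix $K$ is *copositive* if $y^\top Ky\ge0$ on $\mathbb R^m_+$, and *strictly copositive* if equality holds only at $y=0$. For a vertex set $S$ in a graph, $N(S)$ is the set of vertices outside $S$ that have a neighbor in $S$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change between occurrences.

## 2. Normalizability

Let $b\in\{0,a\}$, which covers the three named models and all centered models. Under (1), the vector $Y=X^a$ has density proportional to

$$f(y)=\prod_{j=1}^m y_j^{s_j-1}\,\exp\Big\{-\frac1{2a}y^\top Ky+\beta^\top y\Big\}. \tag{2}$$

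Here $s_j=1/a$ and $\beta=\eta/a$ if $b=a$, while $s_j=(1+\eta_j)/a$ and $\beta=0$ if $b=0$. Integrability near the origin requires all $s_j>0$, which we assume.

A *zero* of a copositive matrix $K$ is a vector $v\in\mathbb R^m_+\setminus\{0\}$ with $v^\top Kv=0$. A zero minimizes the form over the orthant, so $Kv\ge0$, and $v$ and $Kv$ have disjoint supports.

**Definition 1.** For a zero $v$, let $S=\operatorname{supp}v$, $P=\operatorname{supp}Kv$, and
$$L(v)=\{w\in\mathbb R^m:\ \operatorname{supp}w\subseteq S,\ \operatorname{supp}Kw\subseteq P\}.$$
The *index* of $v$ is
$$\alpha(v)=\sum_{j\in P}s_j-\sum_{j\in S}(s_j-1)-\dim L(v).$$
Let $\alpha^*$ be the smallest index of a zero with $\beta^\top v=0$, and $\alpha^*=\infty$ if there is none.

The index depends only on $(S,P)$, so the minimum is over finitely many values.

**Theorem 2.** *The function $f$ is integrable if and only if*

- *(N1) $K$ is copositive;*
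- *(N2) $\beta^\top v\le0$ for every zero $v$;*
- *(N3) $\alpha^*>0$.*

*In that case, for $k\ge0$, we have $\mathbb E|Y|^k<\infty$ if and only if $k<\alpha^*$. If $\alpha^*<\infty$, then for $R\ge2$,*
$$cR^{-\alpha^*}\le \mathbb P(|Y|>R)\le CR^{-\alpha^*}(\log R)^{m-1}.$$

The proof is in Appendix A.1. Conditions (N1) and (N2) are the classical conditions for the exponent in (2) to be bounded above (Eaves, 1971). Condition (N3) has no Gaussian counterpart. At distance $R$ along a zero, the coordinates in $P$ are confined to intervals of length about $1/R$, and this loss of volume can make the integral converge. The bookkeeping resembles power counting for Feynman integrals (Weinberg, 1960).

**Example 2.1.** The centered truncated Gaussian function $\exp\{-(x_1^2+x_3^2)/2-x_2(x_1+x_3)\}$ is integrable, although $\kappa_{22}=0$. Its zero $(0,1,0)$ has index one, so $X_2$ has infinite mean.

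**Example 2.2.** Let $a=3/2$ and $\eta=0$, and let $K$ be the Laplacian of a connected graph. The zero $\mathbf 1$ has index $m/3-1$. This singular matrix thus defines a distribution exactly when $m\ge4$.

## 3. Maximum Likelihood Estimation

From now on the model is centered. Fix a graph $G=(V,E)$ on $m$ vertices. Let $\mathcal C_G$ be the cone of copositive matrices whose off-diagonal entries vanish outside $E$. Its interior consists of the strictly copositive ones. For a matrix $A$, write $A_G$ for its entries on the diagonal and on $E$.

### 3.1 The Likelihood Equations

Let $Z(K)=\int f\in(0,\infty]$, and let $M=n^{-1}\sum_iy^{(i)}y^{(i)\top}$. Up to a constant, the average log-likelihood is
$$\ell(K)=-\operatorname{tr}(KM)/(2a)-\log Z(K),$$
and the *likelihood equations* are $\mathbb E_K[YY^\top]_G=M_G$. We assume

$$\operatorname{tr}(KM)>0\quad\text{for all }K\in\mathcal C_G\setminus\{0\}. \tag{3}$$

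If the trace vanishes, each strictly positive observation is a zero of $K$ with full support, so $Ky^{(i)}=0$. For data with a density, (3) therefore holds almost surely when $n\ge m$. For a star, it holds almost surely when $n\ge2$.

**Proposition 3.** *Under (3), $\ell$ has a unique maximizer $\hat K\in\mathcal C_G$, which is continuous in $M_G$. It is the only normalizable $K\in\mathcal C_G$ with finite second moments for which*

$$M_G=\mathbb E_K[YY^\top]_G+\sum_i(v_iv_i^\top)_G, \tag{4}$$

*where the sum is over finitely many zeros $v_i$ of $K$ and may be empty.*

This specializes the complementary slackness conditions for maximum entropy problems (Hauck et al., 2008); a proof is in Appendix A.2. A strictly copositive $\hat K$ solves the likelihood equations, and any solution equals $\hat K$. The sum in (4) is the part of the observed moments that the model cannot reproduce.

### 3.2 Dependence on the Graph

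Define
$$\alpha_a(G)=\max_S\frac{|N(S)|+(a-1)|S|}{a}-1,$$
where $S$ ranges over the non-empty connected vertex sets.

**Theorem 4.**

*(a) The largest value of $\alpha^*$ on the boundary of $\mathcal C_G$ is $\alpha_a(G)$. Hence strict copositivity is necessary for normalizability if and only if $\alpha_a(G)\le0$.*

*(b) If $\alpha_a(G)\le2$, then $\hat K$ is strictly copositive whenever (3) holds.*

*(c) If $\alpha_a(G)>2$, let $n\ge m+|E|$ and let the observations be i.i.d. with a positive density on the open orthant. With positive probability, $\hat K$ lies on the boundary and the likelihood equations have no solution.*

The proof is in Appendix A.3. The family is thus regular exactly when $\alpha_a(G)\le0$, and steep exactly when $\alpha_a(G)\le2$.

**Corollary 5.** *The centered model on $G$ is steep*

- *for $a<1/2$, if and only if all degrees are at most one;*
- *for $1/2\le a<1$, if and only if all degrees are at most two;*
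- *for $a=1$, if and only if $G$ has no four-leaf star as a minor;*
- *for $a>1$, only if every component has at most $3a/(a-1)$ vertices.*

*Proof.* Steepness means that $|N(S)|+(a-1)|S|\le3a$ for all connected $S$. Singletons force all degrees to be at most $2a+1$. If $a<1$ and the maximum degree is $\Delta\le2$, then $|N(S)|\le\Delta$, so singletons are the worst case. If $a=1$, the condition reads $|N(S)|\le3$, and contracting $S$ gives the statement about minors. If $a>1$, take $S$ to be a component. ∎

For the complete graph, (3) says that $M$ is interior to the cone of completely positive matrices. So every such matrix is the second moment matrix of a density $\propto\exp(-x^\top Kx/2)$ on $\mathbb R_+^m$ if $m\le4$, and this is false for every $m\ge5$.

## 4. A Phase Transition for Truncated Gaussian Graphical Models

Theorem 4(c) does not say how likely the failure is. We now show that it becomes the rule once a vertex has degree comparable to the sample size. Put
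$$\mu=\sqrt{2/\pi},\qquad\sigma^2=1-2/\pi,\qquad J=\sigma^2-\mu^4/2.$$
The first two are the mean and variance of a half-normal variable. Define
$$\gamma_0=\frac J{\mu^2}=\frac\pi2-1-\frac1\pi\approx0.2525,\qquad
\gamma^*=\frac{2J}{\mu^2-\sigma^2}=\frac{2(\pi^2-2\pi-2)}{\pi(4-\pi)}\approx1.1765 .$$

**Theorem 6.** *Let $a=1$, and let $G$ be the star with hub $0$ and $d$ leaves. Suppose the $n$ observations are i.i.d. from the centered model with a diagonal matrix $K_0$, and that $n\to\infty$ with $d/n\to\gamma\in(0,\infty)$. With probability tending to one:*

*(a) If $\gamma<\gamma_0$, then $\hat K$ is positive definite and solves the likelihood equations.*

*(b) If $\gamma_0<\gamma<\gamma^*$, then $\hat K$ is indefinite but strictly copositive, and solves the likelihood equations.*

*(c) If $\gamma>\gamma^*$, then $\hat K$ lies on the boundary of $\mathcal C_G$ and the likelihood equations have no solution.*

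*In case (c), $\mathbb E_{\hat K}[X_0^2]/M_{00}\to1-t$ in probability, where $t\in(0,\sigma^2)$ is determined by $\gamma$ through equation (6) below.*

The proof is in Appendix A.4. Beyond $\gamma_0$, the likelihood has no maximizer among the usual truncated normal distributions, for which $K$ is positive definite. Beyond $\gamma^*$, the fitted distribution has a power-law tail, by Theorem 2, and it underestimates the second moment of the hub by a fixed fraction.

**Remark.** The constant $\gamma^*$ has a simple heuristic explanation. After scaling, the fitted couplings $u_j$ are noise, with $|u|^2\approx\gamma/J$. Integrating out a leaf lowers the precision of the hub by about $\sigma^2u_j^2$, so fitting the hub requires $\kappa_{00}\approx1+\sigma^2|u|^2$. Copositivity requires $\kappa_{00}\ge|u_+|^2\approx|u|^2/2$. Since $\sigma^2<1/2$, these demands eventually conflict. A proof must also rule out that the moments are matched by a small second mode far from the origin. This is the purpose of Lemma 8.

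## 5. Discussion

Score matching ignores the normalizing constant, so nothing forces its estimate to define a distribution. Theorem 2 says exactly when it does. Maximum likelihood always returns a distribution, but not necessarily one with strictly copositive $K$ or with the observed moments. The obstruction is absent only for very sparse graphs, and it becomes typical at degree about $1.18\,n$ even for independent variables.

We have not treated non-centered models with $b\notin\{0,a\}$, or the critical values in Theorem 6. It would be interesting to find the corresponding threshold for the complete graph.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

Assume (N1) and (N2). Apply Lemma 7(ii) with $F=\emptyset$, the matrix $K/(2a)$, and $l(y)=-\beta^\top y$. Since $e(v)=-\alpha(v)$,
$$\int_{R\le|y|\le2R}f\le Ce^{-cR}+CR^{-\alpha^*}(\log R)^{m-1},$$
with the last term absent if $\alpha^*=\infty$. Summing over dyadic $R$ gives sufficiency, finiteness of the moments of order $k<\alpha^*$, and the upper tail bound.

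If (N1) fails, the quadratic form is negative on an open cone inside the orthant, and $\int f=\infty$. So assume (N1), and fix a zero $v$ and a small $\varepsilon>0$. Let $D_R$ consist of the points $y=Rv+w+z$ with $w\in L(v)$, $|w|\le\varepsilon R$, and
$$z_S\perp L(v),\quad |z_S|\le1,\qquad 0\le z_j\le1/R\ \ (j\in P),\qquad1\le z_j\le2\ \ (j\notin S\cup P).$$
For large $R$, the set $D_R$ lies in the orthant, and $|y|$ and all $y_j$ with $j\in S$ are of order $R$ on it. Hence
$$\int_{D_R}\prod_jy_j^{s_j-1}\,dy\ge cR^{-\alpha(v)}.$$
The vector $Rv+w$ is supported in $S$, while $K(Rv+w)$ is supported in $P$ and has size $O(R)$. Therefore $y^\top Ky=O(1)$ on $D_R$.

If $\beta^\top v>0$, then $\beta^\top y\ge cR$ on $D_R$ for small $\varepsilon$, and $\int f=\infty$. Thus (N2) is necessary. Suppose now that (N2) holds and $\beta^\top v=0$. For small $w\in L(v)$, both $v\pm w$ are zeros, so $\beta\perp L(v)$. It follows that $\int_{D_R}f\ge cR^{-\alpha(v)}$. This gives the necessity of (N3), the lower tail bound, and divergence of the moments of order $k\ge\alpha^*$. ∎

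### A.2 Proof of Proposition 3

By Fatou's lemma and Hölder's inequality, $\ell$ is upper semicontinuous, and strictly concave where finite. On the unit sphere in $\mathcal C_G$, both $Z(K)$ and $\operatorname{tr}(KM)$ are bounded away from zero. Since $Z(\rho K)=\rho^{-m/(2a)}Z(K)$, we get $\ell(K)\to-\infty$ as $K\to\infty$, locally uniformly in $M$. This yields existence, uniqueness and continuity.

For $\Delta\in\mathcal C_G$, differentiate $\ell(\hat K+\varepsilon\Delta)$ at $\varepsilon=0^+$ using monotone convergence. The result is
$$\mathbb E_{\hat K}[Y^\top\Delta Y]\le\operatorname{tr}(\Delta M).$$
Taking $\Delta$ to be the identity shows that second moments are finite. For $\Delta=\hat K$ equality holds, because $\varepsilon$ may have either sign. So $(M-\mathbb E_{\hat K}[YY^\top])_G$ is orthogonal to $\hat K$ and lies in the dual cone of $\mathcal C_G$. That dual is the convex cone generated by the $(vv^\top)_G$ with $v\ge0$, which is closed because it has a compact base. This proves (4).

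Conversely, if $K$ satisfies (4), Jensen's inequality gives $\ell(K')-\ell(K)\le-\sum_iv_i^\top K'v_i/(2a)\le0$ for all $K'\in\mathcal C_G$. ∎

### A.3 Proof of Theorem 4

(a) Let $K$ be on the boundary, and take a zero $v$ with minimal support $S$ (compare Hildebrand, 2014). The kernel of $K_{SS}$ is spanned by $v_S$, since otherwise we could move within the kernel until a coordinate vanishes. In particular, $S$ is connected and $\dim L(v)=1$. As $P\subseteq N(S)$, we get $\alpha(v)\le\alpha_a(G)$.

For equality, let $S$ attain $\alpha_a(G)$. Define $K^0$ to be the Laplacian of the induced subgraph on $S\times S$, the identity on $S^c\times S^c$, and $1$ on each edge between $S$ and $S^c$. It is copositive. Its only zeros are the positive multiples of the indicator $\mathbf 1_S$, and these have $P=N(S)$.

(b) By Proposition 3 and Theorem 2, $\alpha^*(\hat K)>2$. By (a), $\hat K$ is not on the boundary.

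(c) Put $M^0=\mathbb E_{K^0}[YY^\top]+\mathbf 1_S\mathbf 1_S^\top$. This matrix satisfies (3), and its estimator is $K^0$ by (4). We show that $K\mapsto\mathbb E_K[YY^\top]$ is continuous at $K^0$ within $\mathcal C_G$.

For $K\in\mathcal C_G$ near $K^0$, the lowest eigenvector $w$ of $K_{SS}$ is close to $\mathbf 1_S/\sqrt{|S|}$. It is therefore positive, and copositivity makes its eigenvalue non-negative. The other eigenvalues are bounded away from zero. Choosing a neighbor $j(k)\in S$ for each $k\in N(S)$, we obtain
$$y^\top Ky\ge c\Big\{\operatorname{dist}(y_S,\mathbb Rw)^2+|y_{S^c}|^2+\sum_{k\in N(S)}y_{j(k)}y_k\Big\}$$
uniformly in $K$. On the shell $R\le|y|\le2R$, either the right side exceeds $cR^2$, or all coordinates in $S$ are of order $R$. In the second region, integrate over $N(S)$, then over the directions transverse to $w$, and then along $w$. The shell has mass at most $CR^{-\alpha_a(G)}$, uniformly in $K$. As $\alpha_a(G)>2$, the claimed continuity follows.

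Since $\hat K$ is continuous in $M_G$, we conclude that $\mathbb E_{\hat K}[YY^\top]_G\ne M_G$ for all $M_G$ near $M^0_G$. By Carathéodory's theorem, $M_G^0$ is a sum of $m+|E|$ terms $(vv^\top)_G$ with $v\ge0$. Each of its neighborhoods therefore has positive probability when $n\ge m+|E|$. ∎

### A.4 Proof of Theorem 6

The problem is invariant under rescaling of coordinates. We take the data to be standard half-normal and then rescale so that $M_{jj}=1$ for all $j$. Write $r_j=M_{0j}$, let $\bar r$ be the mean of $r_1,\dots,r_d$, and put $\xi_j=r_j-\bar r$. Let $\zeta\sim N(0,J)$.

*Step 1: The data.* We claim that, in probability, $\bar r\to\mu^2$ and the empirical distribution of the $\sqrt n\,\xi_j$ converges to the law of $\zeta$, together with its absolute moments up to order three.

Condition on the hub observations, and let $w_1,\dots,w_n$ be their rescaled values. With bars denoting averages over $i$, we have $\overline{w^2}=1$, $\bar w\to\mu$ and $\max_iw_i^2/n\to0$. The $r_j$ are i.i.d. copies of $\overline{wx}/(\overline{x^2})^{1/2}$, where the $x_i$ are half-normal. Linearization gives
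$$\sqrt n\,(r_j-\mu\bar w)=n^{-1/2}\sum_i\{w_i(x_i-\mu)-\mu\bar w(x_i^2-1)/2\}+o_P(1).$$
Since $\operatorname{cov}(x,x^2)=\mu$ and $\operatorname{var}(x^2)=2$, the limit is normal with variance $\sigma^2-\mu^4+\mu^4/2=J$. Moreover,
$$|r_j-\mu\bar w|\le C\big(|\overline{wx}-\mu\bar w|+|\overline{x^2}-1|\big),$$
so the fourth moments of $\sqrt n(r_j-\mu\bar w)$ are bounded. The claim follows from the law of large numbers over $j$.

By passing to subsequences, we may treat the $r_j$ as deterministic with these properties. Note that $\max_j|\xi_j|\to0$.

*Step 2: The profile likelihood.* A leaf with $\kappa_{jj}=0$ gives $Z(K)=\infty$, by Theorem 2. So write $\kappa_{jj}=\rho_j^2$ and $\kappa_{0j}=-\rho_ju_j$ with $\rho_j>0$. Let $\psi(y)=2e^{y^2/2}\Phi(y)$ be the half-normal moment generating function, and set
$$\nu=\mu\sum_ju_j,\qquad\tau=\kappa_{00}-\sigma^2|u|^2,\qquad Q(u)=\mu^2|u_+|^2-\sigma^2|u_-|^2 .$$
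Minimizing $x^\top Kx$ over the leaves shows that $K$ is copositive if and only if $\kappa_{00}\ge|u_+|^2$, that is, $\tau\ge Q(u)$. We then call $p=(u,\tau)$ *feasible*. Strict inequality corresponds to strict copositivity. By the Schur complement, $K$ is positive definite if $\tau>\mu^2|u|^2$ and indefinite if $\tau<\mu^2|u|^2$.

The hub has marginal density proportional to
$$f_p(x)=e^{-\kappa_{00}x^2/2}\prod_j\psi(u_jx).$$
Maximizing $\ell$ over the $\rho_j$ leaves, up to a constant,

$$\ell(p)=-\frac{\kappa_{00}}2+\sum_jH(u_jr_j)-\log\int_0^\infty f_p, \tag{5}$$

where $H(y)=\frac12+\max_{\rho>0}(\log\rho-\rho^2/2+\rho y)=y+y^2/4+O(|y|^3)$.

*Step 3: A reference point.* Let $A(\nu,\tau)=\log\int_0^\infty e^{\nu x-\tau x^2/2}dx$. For $0\le t<\sigma^2$, let $(\nu_t,\tau_t)$ with $\tau_t>0$ be the parameters for which this truncated normal density has mean $\mu$ and second moment $1-t$. They exist because the coefficient of variation of a truncated normal takes all values in $(0,\sigma/\mu]$. They are unique and continuous in $t$ because $A$ has a positive definite Hessian. We have $(\nu_0,\tau_0)=(0,1)$, and $\tau_t\to\infty$ as $t\to\sigma^2$.

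Define
$$\chi_t(y)=\frac{y_+}{J+t\mu^2}-\frac{y_-}{J-t\sigma^2}.$$
The second denominator is at least $J-\sigma^4=\mu^2(1-3/\pi)>0$. Let $U_t=\chi_t(\zeta+\theta_t)$, where $\theta_t\ge0$ is chosen so that $\mathbb EU_t=0$. Put $Q_t=\mathbb E\,Q(U_t)$. This function of $t$ is continuous and bounded, and $Q_0=1/\gamma^*$.

If $\gamma<\gamma^*$, take $t=0$. If $\gamma>\gamma^*$, the intermediate value theorem gives $t\in(0,\sigma^2)$ with

$$\tau_t=\gamma Q_t. \tag{6}$$

In both cases, $0<\gamma Q_t\le\tau_t$ and $t(\tau_t-\gamma Q_t)=0$.

Set $u_j^*=\chi_t(\xi_j+\vartheta)$, with $\vartheta$ chosen so that $\mu\sum_ju_j^*=\nu_t$. By Step 1, $\sqrt n\,\vartheta\to\theta_t$, and the empirical distribution of the $\sqrt n\,u_j^*$ converges to the law of $U_t$, with three moments. Hence $Q(u^*)\to\gamma Q_t$. Put $\tau^*=\max\{\tau_t,Q(u^*)\}$. Then $p^*=(u^*,\tau^*)$ is feasible and $\tau^*\to\tau_t$. We measure distance from $p^*$ by
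$$\|p-p^*\|^2=|u-u^*|^2+(\nu-\nu_t)^2+(\tau-\tau^*)^2 .$$

*Step 4: Tail bounds.* We show that there are $z_0,c,\varepsilon_0>0$ such that, for large $n$ and uniformly over feasible $p$ with $\|p-p^*\|\le\varepsilon_0$,

$$f_p(x)\le e^{\nu x-cx^2}\quad(x\le z_0\sqrt n),\qquad\int_{z_0\sqrt n}^\infty(1+x^2)f_p(x)\,dx\to0. \tag{7}$$

Let $g(y)=\log\psi(y)-\mu y-y_+^2/2$. Feasibility gives
$$f_p(x)\le\prod_j\psi(u_jx)\,e^{-(u_jx)_+^2/2}=\exp\Big\{\nu x+\sum_jg(u_jx)\Big\}.$$
Each factor in the product is at most $2$. If $u_j<0$, the factor is also at most $1/(|u_j|x)$.

Since $\mathbb P(U_t<0)>0$, there is $c_1>0$ such that, for small $\varepsilon_0$, at least $c_1d$ coordinates satisfy $u_j\le-c_1/\sqrt n$. Thus $f_p(x)\le2^d(\sqrt n/(c_1x))^{c_1d}$ for $x\ge\sqrt n/c_1$. A large $z_0$ gives the second claim in (7).

Next, $g(0)=g'(0)=0$ and $|g''|\le1$, with one-sided limits $g''(0^+)=-\mu^2$ and $g''(0^-)=\sigma^2$. So $g(zy)/z^2$ is bounded in absolute value by $y^2/2$, and it extends continuously to $z=0$ with value $-Q(y)/2$. Uniformly in $z=x/\sqrt n\in[0,z_0]$,
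$$x^{-2}\sum_jg(u_j^*x)\to\gamma\,z^{-2}\,\mathbb Eg(zU_t).$$
The limit is continuous in $z$. It equals $-\gamma Q_t/2<0$ at $z=0$, and it is negative for $z>0$ by Lemma 8. It is therefore bounded away from zero on $[0,z_0]$. Finally, since $|g'(y)|\le|y|$, replacing $u^*$ by $u$ changes the left side by at most $|u-u^*|(|u|+|u^*|)\le C\varepsilon_0$. Shrinking $\varepsilon_0$ proves (7).

*Step 5: Localization.* Let $p$ be feasible with $\|p-p^*\|\le\varepsilon\le\varepsilon_0$. Then $\sum_j|u_j|^3\le C\varepsilon^3+o(1)$. The third derivative of $\log\psi$ is bounded, being the third cumulant of a log-concave law with variance at most one. Hence
$$|\log f_p(x)-\nu x+\tau x^2/2|\le Cx^3\sum_j|u_j|^3.$$
Combine this with (7) and the inequality $|e^y-e^{y'}|\le|y-y'|\max(e^y,e^{y'})$. We obtain

$$\int_0^\infty(1+x^2)\,\big|f_p(x)-e^{\nu x-\tau x^2/2}\big|\,dx\le C\varepsilon^3+o(1). \tag{8}$$

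By Step 1, $\sum_ju_jr_j=\mu\nu+\xi^\top u+o(1)$ and $\sum_ju_j^2r_j^2=\mu^4|u|^2+o(1)$. Thus (5) becomes $\ell(p)=\mathcal L(p)+O(\varepsilon^3)+o(1)$, where
$$\mathcal L(p)=\mu\nu-\frac\tau2-A(\nu,\tau)+\xi^\top u-\frac J2|u|^2 .$$
Now write
$$\mathcal L(p)+\frac t2\{\tau-Q(u)\}=\Big[\mu\nu-\frac{1-t}2\tau-A(\nu,\tau)\Big]+\Big[(\xi+\vartheta\mathbf 1)^\top u-\frac J2|u|^2-\frac t2Q(u)\Big]-\frac{\vartheta\nu}\mu .$$
The first bracket is locally strongly concave, with maximum at $(\nu_t,\tau_t)$. The second is strongly concave, with maximum at $u^*$. The last term is $o(1)$. The quantity added on the left is non-negative for feasible $p$, and it is $o(1)$ at $p^*$. Consequently, for feasible $p$ with $\|p-p^*\|=\varepsilon$,
$$\ell(p)\le\ell(p^*)-c\varepsilon^2+C\varepsilon^3+o(1).$$
For small fixed $\varepsilon$ and large $n$, the right side is less than $\ell(p^*)$.

The matrices in $\mathcal C_G$ whose likelihood is at least that of $p^*$ form a convex set. Its image under the continuous map $K\mapsto p$ is connected, contains $p^*$, and avoids the sphere of radius $\varepsilon$. The coordinates $\hat p$ of $\hat K$ therefore lie inside that sphere. As $\varepsilon$ is arbitrary, $\|\hat p-p^*\|\to0$.

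*Step 6: Conclusion.* If $\gamma<\gamma^*$, then $t=0$ and $|\hat u|^2\to\gamma/J$. Hence
$$\hat\tau-Q(\hat u)\to1-\gamma/\gamma^*>0,\qquad\hat\tau-\mu^2|\hat u|^2\to1-\gamma/\gamma_0 .$$
By Step 2 and Proposition 3, this proves (a) and (b).

If $\gamma>\gamma^*$, then (8) gives $\mathbb E_{\hat K}X_0^2\to1-t<1=M_{00}$. So $\hat K$ does not solve the likelihood equations. By Proposition 3 it lies on the boundary, and no solution exists. The argument applies to every solution $t$ of (6), so that solution is unique. ∎

## Appendix B. Auxiliary Lemmas

The first lemma allows unconstrained coordinates, which arise in its induction. Let $\Omega=\mathbb R^F\times\mathbb R_+^I$. Suppose that $q(y)=y^\top Ky$ is non-negative on $\Omega$, and that the linear form $l$ is non-negative wherever $q$ vanishes in $\Omega$. Let $\Pi$ be the measure on $\Omega$ with density $e^{-q-l}\prod_{j\in I}y_j^{s_j-1}$, where $s_j>0$.

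Call $v\in\Omega$ *critical* if $q(v)=l(v)=0$; this includes $v=0$. For such $v$ we have $(Kv)_F=0$ and $(Kv)_I\ge0$. Define the disjoint sets $S=\{j\in I:v_j>0\}$ and $P=\{j\in I:(Kv)_j>0\}$, and put
$$L(v)=\{w:\ w_{I\setminus S}=0,\ \operatorname{supp}Kw\subseteq P\},\qquad e(v)=\dim L(v)+\sum_{j\in S}(s_j-1)-\sum_{j\in P}s_j .$$

**Lemma 7.** *For $R\ge2$:*

*(i) $\Pi(|y|\le R)\le CR^{\bar e}(\log R)^{|I|}$, where $\bar e$ is the maximum of $e(v)$ over critical $v$.*

*(ii) If $L(0)=\{0\}$, then*
$$\Pi(R\le|y|\le2R)\le Ce^{-cR}+CR^{e^*}(\log R)^{|I|-1},$$
*where $e^*$ is the maximum of $e(v)$ over non-zero critical $v$. The last term is absent if there are none.*

*Proof.* We use induction on $|I|$ and start with (ii). By compactness of $\{v\in\Omega:1\le|v|\le2\}$, it suffices to bound the mass of $\{Rv+z:|z|\le\varepsilon R\}$ for each $v$ in this set and some small $\varepsilon=\varepsilon(v)$. If $v$ is not critical, then $q+l\ge cR$ there for large $R$, and the mass is exponentially small.

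Let $v$ be critical. Since $v\notin L(0)$, the set $S\cup P$ is non-empty. In particular, this case does not occur when $I=\emptyset$. Let $z'$ be $z$ with its coordinates in $P$ set to zero. We have $q(Rv+z)=2R(Kv)^\top z+q(z)$ and $z_P\ge0$. For small $\varepsilon$ and large $R$, it follows that
$$(q+l)(Rv+z)\ge cR\sum_{j\in P}z_j+q(z')+l(z').$$
The coordinates in $S$ are of order $R$. Integrating over $z_P$ bounds the mass by

$$CR^{\sum_S(s_j-1)-\sum_Ps_j}\ \Pi'(|z'|\le R), \tag{9}$$

where $\Pi'$ is the analogous measure on $\Omega'=\mathbb R^{F\cup S}\times\mathbb R_+^{I\setminus(S\cup P)}$.

For $z'\in\Omega'$ and small $\delta>0$, the point $v+\delta z'$ is a non-zero element of $\Omega$, with $q(v+\delta z')=\delta^2q(z')$ and $l(v+\delta z')=\delta l(z')$. So the new problem satisfies our hypotheses. If $z'$ is critical for it, with sets $S'$ and $P'$, then $v+\delta z'$ is critical with sets $S\cup S'$ and $P\cup P'$, and the two spaces $L$ coincide. Hence
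$$e(v+\delta z')=e'(z')+\sum_S(s_j-1)-\sum_Ps_j .$$
The new problem has fewer constrained coordinates. Applying (i) to it in (9) proves (ii).

If $L(0)=\{0\}$, then $e(0)=0$, and (i) follows by summing (ii) over dyadic shells. In general, $l$ vanishes on $L(0)\subseteq\mathbb R^F$, and $\Pi$ is invariant under translations by $L(0)$. Choose $F_0\subseteq F$ such that $L(0)$ projects bijectively onto $\mathbb R^{F_0}$, and restrict to $y_{F_0}=0$. The rows of $K$ indexed by $F_0$ are linear combinations of those indexed by $F\setminus F_0$. So the restriction lowers each $e(v)$ by $\dim L(0)$ and makes $L(0)$ trivial. Integration along $L(0)$ restores the factor $R^{\dim L(0)}$. ∎

For the second lemma, put $\lambda=\phi/\Phi$ and $\omega(y)=\lambda(-y)-y$. We use two published facts about Mills' ratio. The function $\omega$ is decreasing and convex (Sampford, 1953). For $y>0$, Boyd (1959) showed that

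$$\frac{1-\Phi(y)}{\phi(y)}<\frac{\pi}{2y+\sqrt{(\pi-2)^2y^2+2\pi}} . \tag{10}$$

**Lemma 8.** *Let $U=c_+(\zeta+\theta)_+-c_-(\zeta+\theta)_-$, where $\zeta$ is centered normal, $c_\pm>0$ and $\theta\ge0$. Suppose that $\mathbb EU=0$ and $\mu^2\mathbb EU_+^2>\sigma^2\mathbb EU_-^2$. Then $g(y)=\log\psi(y)-\mu y-y_+^2/2$ satisfies $\mathbb Eg(zU)<0$ for all $z>0$.*

*Proof.* Let $k=\mu^2/\sigma^2=2/(\pi-2)$. For $y>0$, inequality (10) gives

$$\frac1{\omega(ky)}<y+\sqrt{y^2+\pi/2}\le y+\sqrt{\pi/2}\,e^{y^2/2}\le\frac1{\lambda(y)} . \tag{11}$$

The last step uses $1/\lambda(y)=e^{y^2/2}\big(\sqrt{\pi/2}+\int_0^ye^{-x^2/2}dx\big)$.

For $y\ge0$, we have $g'(y)=\lambda(y)-\mu$ and $g'(-y)=\omega(y)-\mu$. Let $W_\pm$ have the size-biased laws of $U_\pm$. Since $\mathbb EU_+=\mathbb EU_-$,
$$\frac d{dz}\mathbb Eg(zU)=\mathbb EU_+\,\big\{\mathbb E\lambda(zW_+)-\mathbb E\omega(zW_-)\big\}.$$
Put $k'=\mathbb EW_-/\mathbb EW_+=\mathbb EU_-^2/\mathbb EU_+^2$, which is less than $k$ by assumption. By (11) and monotonicity of $\omega$,
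$$\mathbb E\lambda(zW_+)<\mathbb E\omega(kzW_+)\le\mathbb E\omega(k'zW_+).$$

It remains to compare $k'W_+$ and $W_-$, which have equal means. Their densities on $(0,\infty)$ are proportional to $y\exp(a_1y-b_1y^2)$ and $y\exp(-a_2y-b_2y^2)$, with $a_1,a_2\ge0$. If $b_1\le b_2$, the likelihood ratio is non-decreasing, and equal means force equal laws.

Otherwise the log-likelihood ratio is concave, so the first density exceeds the second exactly on an interval. Following Karlin and Novikoff (1963), subtract from the convex function $\omega(z\,\cdot)$ its secant through the endpoints of this interval. The remainder is non-positive inside the interval and non-negative outside. As the means agree, $\mathbb E\omega(k'zW_+)\le\mathbb E\omega(zW_-)$.

The derivative is therefore negative for all $z>0$, and $g(0)=0$ completes the proof. ∎
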